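# Exact limits of multiclass classification from random hyperplanes in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the number $N$ of independent random hyperplanes needed to give distinct binary codewords to $K$ Gaussian class centers in $\mathbb R^d$, with error probability at most $\delta$. Papageorgiou, Nomula, Ganesh, Jaggi and Parag showed that the answer is about $\log_2(K^2/\delta)$ when $d\gg\log K$. We solve the problem for every $d\ge2$. For an explicit function $J$, it suffices to use $(d-1)J\big(\log(K^2/\delta)/(d-1)\big)$ hyperplanes, and for $\delta\le1/2$ this is optimal up to an absolute constant factor in $\delta$. We also determine the error probability up to a factor $1+o(1)$ as $N\to\infty$, uniformly in $K$ and $d$. It follows the Poisson birthday formula unless $N$ and $d$ are comparable, in which case the Poisson intensity acquires an explicit lognormal factor.

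## 1 Introduction

A multiclass decision can be assembled from binary ones by giving each class a codeword, with one bit per binary classifier [2]. The cheapest such construction lets every agent draw a hyperplane at random, without seeing the data or the other agents. It can only work if different classes receive different codewords. In this paper we find how many agents this takes when the class centers are independent Gaussian points.

**Random hyperplane codes.** The closest earlier work is that of Papageorgiou, Nomula, Ganesh, Jaggi and Parag [1], who posed the question. Write $n=\log_2(K^2/\delta)$. Their Theorem 1 shows that $n\big(1+O(\sqrt{n/d})\big)$ hyperplanes suffice when $d\ge C\log K$. Their Theorem 2, proved by conditioning on the hyperplanes and comparing with a birthday problem, shows that $n-O(1)$ are necessary. These bounds agree to first order only for $d\gg n$. In lower dimensions they indicate orders of growth, using the smallest angle between two centers [3].

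For pairwise orthogonal points, the threshold $2\log_2K$ was obtained by Bah, Kagy and Smith [4] through Poisson approximation. The geometry of the cells of random tessellations is studied in [5, 6]. The different problem in which the hyperplanes may depend on the points is studied in [7].

**Perceptron cell volumes.** Given the hyperplanes, two classes collide with probability $Z$, the sum of the squared volumes of the cells. This quantity is familiar in statistical physics. The exponential rate of $\mathbb EZ$ is the annealed entropy of a spherical perceptron learning from a teacher [8], and the typical exponential rates of power sums of cell volumes were computed by the replica method in [9]. Our problem requires rigorous control of $Z/\mathbb EZ$ itself, at all ratios $N/d$.

**Further connections.** The use of sign symmetry to make a second moment argument succeed goes back to [10], and to [11] for perceptrons. Fluctuations of symmetric perceptron partition functions are studied in [12, 13]. Here $Z$ is an integral over pairs of points, with a constraint that depends on their angle and degenerates as $N/d\to\infty$.

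To identify the limit of $Z/\mathbb EZ$ we use the $L^2$ comparison behind small subgraph conditioning [14, 15]. Cycle counts are replaced by a log-determinant, a choice suggested by the likelihood ratio of the spiked covariance model [16].

### 1.1 Outline of contributions

Section 2 gives a sufficient and a necessary condition on $N$ (Theorems 1 and 2). Both hold in every dimension, and they differ only by a constant factor in $\delta$. Theorem 3 gives the error probability with vanishing relative error.

In the range $d\ge n$, the required number of hyperplanes is
$$
n+\frac{2}{\pi^2\log 2}\,\frac{n^2}{d}+O\Big(1+\frac{n^3}{d^2}\Big).
$$
So the relative correction $O(\sqrt{n/d})$ of [1] improves to one of order $n/d$, with its exact constant. When $d$ is at least of order $n$, we determine the required number up to rounding. When $d=o(n)$, including fixed $d$, we determine it up to a factor $1+o(1)$.

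Section 3 proves the limit theorem for $Z$ on which the converse and the exact asymptotics rest.

## 2 Noiseless setting in arbitrary dimension

Throughout, $K\ge2$, $d\ge2$, $N\ge1$ and $m:=d-1$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.1 Model description

The centers $x_1,\dots,x_K$ are i.i.d. $\mathcal N(0,I_d)$. The normals $w_1,\dots,w_N$ are i.i.d., nonzero, spherically symmetric and independent of the centers. Only their directions matter, so we take $w_i\sim\mathcal N(0,I_d)$. Let $W$ be the $N\times d$ matrix with rows $w_i^\top$. Class $k$ receives the codeword $C_k=\operatorname{sign}(Wx_k)$, and $E$ is the event that two codewords coincide. Clearly $\Pr(E)$ is non-increasing in $N$ and non-decreasing in $K$.

**Question 1.** *What is the least number $N_\delta=N_\delta(K,d)$ of hyperplanes for which $\Pr(E)\le\delta$?*

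A random hyperplane separates two points at angle $\theta$ with probability $\theta/\pi$. Hence
$$
q=q_N:=\Pr(C_1=C_2)=c_d\int_0^\pi\Big(1-\frac\theta\pi\Big)^N\sin^{d-2}\theta\,d\theta,
\qquad c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma(m/2)}. \tag{1}
$$
The expected number of colliding pairs is $\lambda:=\binom K2q$.

**The rate function.** Let $h(\theta):=\sin\theta/(\pi-\theta)$, which increases from $0$ to $1$ on $(0,\pi)$. For $\alpha\ge0$ define
$$
I(\alpha):=\min_{0<\theta<\pi}\big\{-\alpha\log(1-\theta/\pi)-\log\sin\theta\big\}.
$$
The minimum is attained at the unique solution $\vartheta=\vartheta(\alpha)\in(0,\pi/2]$ of
$$
\cos\vartheta=\alpha h(\vartheta),\qquad\text{that is,}\qquad(\pi-\vartheta)\cot\vartheta=\alpha. \tag{2}
$$
We have $I(0)=0$, and $I'(\alpha)=-\log(1-\vartheta/\pi)\in(0,\log2]$ is strictly decreasing. Moreover, $\vartheta=\pi/2-2\alpha/\pi+O(\alpha^2)$ as $\alpha\to0$, and $\vartheta\sim\pi/\alpha$ as $\alpha\to\infty$. These give $I(\alpha)=\alpha\log2-2\alpha^2/\pi^2+O(\alpha^3)$ and $I(\alpha)=1+\log(\alpha/\pi)+o(1)$, respectively.

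The inverse function $J:=I^{-1}$ is therefore increasing and strictly convex on $[0,\infty)$, with
$$
J(\ell)=\frac{\ell}{\log2}+\frac{2\ell^2}{\pi^2\log^32}+O(\ell^3)\quad(\ell\to0),
\qquad J(\ell)\sim\pi e^{\ell-1}\quad(\ell\to\infty). \tag{3}
$$

**The lognormal factor.** With $G\sim\mathcal N(0,1)$, define
$$
b(\alpha):=h(\vartheta)\cos\vartheta=\alpha h(\vartheta)^2,\qquad s(\alpha)^2:=-\log\big(1-b(\alpha)^2\big),
$$
$$
\Lambda_\alpha:=e^{s(\alpha)G-s(\alpha)^2/2},\qquad\Psi_\alpha(\lambda):=1-\mathbb Ee^{-\lambda\Lambda_\alpha}.
$$
Setting $b(\infty)=0$ makes $b$ continuous on $[0,\infty]$. It vanishes only at the two endpoints. For $0<\theta\le\pi/2$ and $t=\pi-2\theta$,
$$
h(\theta)\cos\theta=\frac{\sin t}{\pi+t}\le\frac{\min(1,t)}{\pi+t}<\frac14. \tag{4}
$$
In particular $b<1/4$, and $s$ is bounded.

### 2.2 Theoretical results

Write $L:=\log(K^2/\delta)$.

**Theorem 1.** *For all $K,d\ge2$ and $N\ge1$,*
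$$
\Pr(E)\le\binom K2e^{-mI(N/m)}.
$$
*In particular, for every $\delta\in(0,1)$, the condition $N\ge mJ(L/m)$ guarantees $\Pr(E)\le\delta$.*

**Theorem 2.** *There is an absolute constant $C$ such that, for all $K,d\ge2$ and $\delta\in(0,1/2]$, the bound $\Pr(E)\le\delta$ forces*
$$
N\ge mJ\big((L-C)_+/m\big).
$$

*Remark.* By (3) and strict convexity, $J(\ell)\ge\ell/\log2+c\ell^2$ for all $\ell\ge0$. Let $n=\log_2(K^2/\delta)\to\infty$ with $\delta\le1/2$. The two theorems then show that $N_\delta\sim n$ if and only if $d/n\to\infty$. They also show that $N_\delta=n+O(1)$ if and only if $n^2=O(d)$.

**Theorem 3.** *With $\lambda=\binom K2q$ and $q$ as in (1),*
$$
\lim_{N\to\infty}\ \sup_{K\ge2,\ d\ge2}\ \left|\frac{\Pr(E)}{\Psi_{N/m}(\lambda)}-1\right|=0 .
$$

*Remark.* If $N/d$ tends to $0$ or $\infty$, this is the birthday formula $\Pr(E)\sim1-e^{-\lambda}$. If $N/d$ and $\lambda$ both have finite positive limits, that formula fails, since $\Psi_\alpha(\lambda)<1-e^{-\lambda}$ by Jensen's inequality.

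**Corollary 1.** *Let $\delta\in(0,1/2]$ and $n=\log_2(K^2/\delta)$. In parts (b) and (c), the parameters $K,d,\delta$ may all vary, subject to $n\to\infty$.*

**(a) High-dimensional regime.** *If $d\ge n$, then*
$$
N_\delta=n+\frac{2}{\pi^2\log2}\,\frac{n^2}{d}+O\Big(1+\frac{n^3}{d^2}\Big).
$$

**(b) Proportional and higher dimensions.** *Suppose $n=O(d)$. Let $\alpha_*=J(L/m)$, and let $\lambda_*$ solve $\Psi_{\alpha_*}(\lambda_*)=\delta$. Then*
$$
N_\delta=\left\lceil mJ\left(\frac1m\log\frac{\binom K2}{\lambda_*\sqrt{1+b(\alpha_*)}}\right)+o(1)\right\rceil .
$$

**(c) Low-dimensional regime.** *If $d=o(n)$, then*
$$
N_\delta\sim\pi\left(\frac{c_d\,(d-2)!\,\binom K2}{-\log(1-\delta)}\right)^{1/(d-1)}.
$$
*If also $d\to\infty$, this reads $N_\delta\sim(\pi d/e)\,(K^2/\delta)^{1/(d-1)}$.*

### 2.3 Proofs

From now on $\alpha=N/m$, and $\vartheta,b,s$ are evaluated at $\alpha$ unless stated otherwise. We use the coordinate $v=\log\tan(\theta/2)$, and write $v_0$ for its value at $\vartheta$. Let $\nu$ be the law of the pair of directions of $x_1,x_2$, conditioned on $C_1=C_2$. Its density with respect to the uniform law on pairs is $(1-\theta/\pi)^N/q$.

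**Lemma 1.**

1. *For all $N$ and $d$, we have $\frac13e^{-mI(\alpha)}\le q\le e^{-mI(\alpha)}$.*
2. *As $d\to\infty$, uniformly in $N$, we have $q\sim e^{-mI(\alpha)}/\sqrt{1+b}$.*
3. *For all $N$, $d$ and $\eta>0$, we have $\nu(|v-v_0|>\eta)\le Ce^{-c\eta\sqrt m}$.*

*Proof.* We begin with the upper bound. Put $a=N/(\pi-\vartheta)=m\cot\vartheta$. Concavity of the logarithm gives
$$
(1-\theta/\pi)^N\le(1-\vartheta/\pi)^Ne^{-a(\theta-\vartheta)}. \tag{5}
$$
For $k\ge2$, let $\phi_k=c_k\int_0^\pi e^{-a(\theta-\pi/2)}\sin^{k-2}\theta\,d\theta$. Two integrations by parts give
$$
(k^2+a^2)\int_0^\pi e^{-a\theta}\sin^k\theta\,d\theta=k(k-1)\int_0^\pi e^{-a\theta}\sin^{k-2}\theta\,d\theta .
$$
Dividing by the same identity at $a=0$ yields $\phi_k=(1+a^2/k^2)\phi_{k+2}$. Also $\phi_k\to1$ as $k\to\infty$ with $a$ fixed, since the angle concentrates at $\pi/2$.

The function $x\mapsto\log(1+a^2/x^2)$ is convex on $(0,\infty)$, so
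$$
\log\phi_d=\sum_{j\ge0}\log\Big(1+\frac{a^2}{(d+2j)^2}\Big)
\le\frac12\int_m^\infty\log\Big(1+\frac{a^2}{x^2}\Big)dx
=a\Big(\frac\pi2-\vartheta\Big)+m\log\sin\vartheta .
$$
Inserting (5) in (1) now gives $q\le(1-\vartheta/\pi)^N\sin^m\vartheta=e^{-mI(\alpha)}$.

For the remaining claims, use $d\theta/dv=\sin\theta$ to write
$$
q=c_d\int_{\mathbb R}e^{mF(v)}dv,\qquad F=\alpha\log(1-\theta/\pi)+\log\sin\theta .
$$
Differentiating with respect to $v$, and recalling that $h$ is increasing, we get
$$
(\log h)'=\cos\theta+h\in[0,2],\qquad F'=\cos\theta-\alpha h,\qquad -F''=\sin^2\theta+\alpha h(\cos\theta+h). \tag{6}
$$
Thus $F$ is concave, its maximum is $F(v_0)=-I(\alpha)$, and $-F''(v_0)=1+b$.

For $v\le v_0$ we have $\alpha h\le\cos\theta$, so $-F''\le1+h\cos\theta\le5/4$ by (4). Therefore
$$
\int_{\mathbb R}e^{m(F(v)-F(v_0))}dv\ge\int_0^\infty e^{-5mt^2/8}dt=\sqrt{\frac{2\pi}{5m}}. \tag{7}
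$$
The bound $c_d\ge\sqrt m/\pi$ holds for $d=2,3$, and it extends to all $d$ because $c_{d+2}/c_d=(m+1)/m\ge\sqrt{(m+2)/m}$. Since $\sqrt{2/(5\pi)}>1/3$, part 1 follows.

On $|v-v_0|\le1$, (2) and (6) give $\alpha h\le e^2$, and hence $|F'''|\le C$, uniformly in $\alpha$. Together with concavity, this gives $F(v_0+t)-F(v_0)\le-c\min(t^2,|t|)$ for all $t$. Consequently
$$
m\big(F(v_0+t/\sqrt m)-F(v_0)\big)\le-c\min(t^2,|t|).
$$
This bound and (7) prove part 3. For $|t|\le\sqrt m$, the left side equals $-(1+b)t^2/2+O(|t|^3/\sqrt m)$. Dominated convergence and $c_d\sim\sqrt{m/(2\pi)}$ then prove part 2. ∎

*Proof of Theorem 1.* The union bound gives $\Pr(E)\le\binom K2q$. Apply part 1 of Lemma 1. ∎

For the converse, we must rule out that $q$ is dominated by rare arrangements or by a few large cells. For $\sigma\in\{\pm1\}^N$, let
$$
p_\sigma=\Pr(C_1=\sigma\mid W),\qquad p_{\max}=\max_\sigma p_\sigma,\qquad Z=\sum_\sigma p_\sigma^2,\qquad Y=Z/q .
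$$
Note that $\mathbb EY=1$. The next result is proved in Section 3.

**Proposition 1.** *Along any sequence of pairs $(N,d)$ with $N\to\infty$ and $N/m\to\bar\alpha\in[0,\infty]$, the variable $Y$ converges in law to $\Lambda_{\bar\alpha}$, and $\mathbb E[p_{\max}^2]=o(q)$.*

We also use two consequences of the boundedness of $s$, both uniform in $\alpha$. First, $\Psi_\alpha(\lambda)\to1$ as $\lambda\to\infty$. Second, for each $A<\infty$ there is $\epsilon_A>0$ such that
$$
\epsilon_A\le\Psi_\alpha'(\lambda)=\mathbb E\big[\Lambda_\alpha e^{-\lambda\Lambda_\alpha}\big]\le1\qquad(0\le\lambda\le A). \tag{8}
$$

*Proof of Theorem 3.* By compactness, it suffices to treat sequences with $N\to\infty$, $\alpha\to\bar\alpha\in[0,\infty]$ and $\lambda\to\bar\lambda\in[0,\infty]$.

We use the following form of the Chen–Stein bound [17, Theorem 1]. Let $D=\sum_jX_j$ be a finite sum of indicators, with mean $\mu$. Suppose each $X_j$ is independent of the family $(X_k)_{k\notin B_j}$, where $j\in B_j$. Then
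$$
|\Pr(D=0)-e^{-\mu}|\le\sum_j\sum_{k\in B_j}\mathbb EX_j\,\mathbb EX_k+\sum_j\sum_{k\in B_j\setminus\{j\}}\mathbb E[X_jX_k].
$$

Given $W$, the codewords are i.i.d. with law $(p_\sigma)$. Apply the bound to the collision indicators of the $\binom K2$ pairs, with $B_j$ the set of $2K-3$ pairs that meet pair $j$. Here $\mu=\lambda Y$. Both $Z^2$ and $\sum_\sigma p_\sigma^3$ are at most $Zp_{\max}$, so the error is at most $4K\mu p_{\max}$. Since $\Pr(E\mid W)$ and $1-e^{-\mu}$ both lie in $[0,\mu]$, we obtain
$$
\big|\Pr(E\mid W)-(1-e^{-\lambda Y})\big|\le\lambda Y\min(1,4Kp_{\max}). \tag{9}
$$

Suppose first that $\bar\lambda<\infty$. By Proposition 1,
$$
\mathbb E[(Kp_{\max})^2]\le4\lambda\,\mathbb E[p_{\max}^2]/q\to0 .
$$
The variables $Y$ are nonnegative with mean one, and their limit in law has mean one, so they are uniformly integrable. Hence the right side of (9) has expectation $o(\lambda)$.

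Uniform integrability also shows that $Y$ converges to $\Lambda_{\bar\alpha}$ in the Wasserstein-1 distance, as does $\Lambda_\alpha$. The map $y\mapsto1-e^{-\lambda y}$ is $\lambda$-Lipschitz on $[0,\infty)$. Therefore $\Pr(E)=\Psi_\alpha(\lambda)+o(\lambda)$, and (8) gives the claim.

Now suppose that $\bar\lambda=\infty$, so that $\Psi_\alpha(\lambda)\to1$. Concavity of $I$ gives $q\le e^{-mI(N/m)}\le e^{-I(N)}\to0$. For any fixed $A>0$, we can thus choose $K'\le K$ with $\binom{K'}2q\to A$. The first case and monotonicity in $K$ give $\liminf\Pr(E)\ge\Psi_{\bar\alpha}(A)$. Letting $A\to\infty$ completes the proof. ∎

*Proof of Theorem 2.* Suppose $\Pr(E)\le\delta\le1/2$. We claim that
$$
\lambda\le C\delta. \tag{10}
$$
By Theorem 3, there is an absolute $N_0$ such that $\Psi_\alpha(\lambda)\le\frac32\delta\le\frac34$ whenever $N\ge N_0$. This bounds $\lambda$ by an absolute constant, and (8) then gives (10). If $N<N_0$, then $K\le2^{N_0}$ by the pigeonhole principle. Since $q\le\Pr(E)\le\delta$, (10) holds again.

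By Lemma 1, $\lambda\ge K^2e^{-mI(N/m)}/12$. So (10) gives $mI(N/m)\ge L-\log(12C)$, as required. ∎

*Proof of Corollary 1.* If $L/m$ is bounded, Theorems 1 and 2 give $N_\delta=mJ(L/m)+O(1)$, because $J'$ is locally bounded. With (3), this proves (a).

If $L/m\to\infty$ and $d\to\infty$, the same theorems and (3) give $N_\delta\sim\pi me^{L/m-1}$. By Stirling's formula, this agrees with both expressions in (c). Passing to subsequences, it remains to prove (b), and to prove (c) for fixed $d$. Define $\alpha_*$ and $\lambda_*$ as in (b) in both cases.

We have $N_\delta\to\infty$. Let $N\in\{N_\delta-1,N_\delta\}$. Then $\lambda=O(\delta)$, by (10), Lemma 1 and $I'\le\log2$. Also $s(N/m)-s(\alpha_*)\to0$. Indeed, in (b) we have $N/m-\alpha_*\to0$, while for fixed $d$ both arguments tend to infinity.

Theorem 3 therefore gives $\Pr(E)=\Psi_{\alpha_*}(\lambda)+o(\delta)$ at these two values of $N$. By (8), $\lambda_*$ is of order $\delta$, and the definition of $N_\delta$ yields
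$$
\binom K2q_{N_\delta}\le(1+o(1))\lambda_*,\qquad\binom K2q_{N_\delta-1}\ge(1-o(1))\lambda_*. \tag{11}
$$
Part (b) follows from (11) and part 2 of Lemma 1.

For fixed $d$, we have $\lambda_*\sim-\log(1-\delta)$. Substituting $\theta=\pi t/N$ in (1) and using dominated convergence gives $q_N\sim c_d(d-2)!\,(\pi/N)^{d-1}$. Then (11) gives (c). ∎

### 2.4 Comparison with simulations

The formula is already accurate for small systems. The table takes $K=32$ and $d=16$, and compares the simulated error probabilities of [1, Figure 1] with $\Psi_{N/m}(\lambda)$. We replace $q$ by its approximation from part 2 of Lemma 1. The last row is the birthday formula for uniformly distributed codewords.

| $N$ | 9 | 10 | 12 | 15 | 20 |
|---|---|---|---|---|---|
| Simulation in [1] | 0.883 | 0.722 | 0.387 | 0.117 | 0.0151 |
| Theorem 3 | 0.882 | 0.726 | 0.388 | 0.118 | 0.0158 |
| $1-\exp\big(-\binom K22^{-N}\big)$ | 0.620 | 0.384 | 0.114 | 0.015 | 0.0005 |

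## 3 Collision probability of a random arrangement

This section proves Proposition 1. By passing to subsequences, we may assume that $d$ is fixed or that $d\to\infty$.

### 3.1 Reduction to two pairs of points

Let $\omega=(x,y)$ be a pair of unit vectors at angle $\theta\in(0,\pi)$. Define
$$
S_\omega=\{w:(w^\top x)(w^\top y)>0\},\qquad f_\omega=\frac{\mathbf 1_{S_\omega}}{1-\theta/\pi},\qquad\gamma(\theta)=\frac{\theta}{\pi-\theta}.
$$
For $w\sim\mathcal N(0,I_d)$, the variable $f_\omega(w)$ has mean $1$ and variance $\gamma(\theta)$. Since $Z=\Pr(C_1=C_2\mid W)$,
$$
Y=\int\prod_{i=1}^Nf_\omega(w_i)\,\nu(d\omega).
$$

For $\eta>0$, let $\Omega$ be the set of pairs with $|v-v_0|\le\eta$. Let $\tilde Y$ be the same integral restricted to $\Omega$. By Lemma 1,
$$
\mathbb E|Y-\tilde Y|=\nu(\Omega^c)\le Ce^{-c\eta\sqrt m}. \tag{12}
$$
The derivative of $\log\gamma$ with respect to $v$ is $\sin\theta/\theta+h\in[0,2]$. Also $\gamma(\vartheta)\le1$ and $\alpha\gamma(\vartheta)=\vartheta\cot\vartheta\le1$. Together with (6), this shows that on $\Omega$,
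$$
\gamma(\theta)\le e^{2\eta},\qquad\alpha\gamma(\theta)\le e^{2\eta},\qquad e^{-4\eta}b\le\alpha h(\theta)^2\le e^{4\eta}b. \tag{13}
$$

Take a second pair $\omega'=(x',y')$, and mark its parameters by primes. Put
$$
R=\mathbb E[f_\omega(w)f_{\omega'}(w)],\qquad
R_4=\frac{\Pr(w^\top x,\ w^\top y,\ w^\top x',\ w^\top y'\text{ all have the same sign})}{(1-\theta/\pi)(1-\theta'/\pi)},
$$
so that $0\le R_4\le R$. Let $\tilde Y_\sigma$ be the contribution to $\tilde Y$ of the pairs with common codeword $\sigma$. By Fubini's theorem,
$$
\mathbb E\tilde Y^2=\iint_{\Omega^2}R^N\,d\nu\,d\nu,\qquad
\mathbb E\sum_\sigma\tilde Y_\sigma^2=\iint_{\Omega^2}R_4^N\,d\nu\,d\nu. \tag{14}
$$
The numbers $p_\sigma^2/q-\tilde Y_\sigma$ are nonnegative and sum to $Y-\tilde Y$. Hence
$$
\frac{\mathbb E[p_{\max}^2]}{q}\le\nu(\Omega^c)+\Big(\mathbb E\sum_\sigma\tilde Y_\sigma^2\Big)^{1/2}. \tag{15}
$$

Let $U$ be the $d\times2$ matrix with orthonormal columns $(x+y)/\|x+y\|$ and $(x-y)/\|x-y\|$. The relative position of the two pairs is described by $H=U^\top U'$. Set
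$$
Q(H)=\tfrac12\big(H_{11}^2+H_{22}^2-H_{12}^2-H_{21}^2\big),
$$
and note that $|Q(H)|\le\|H\|^2\le1$.

**Lemma 2.** *For any two pairs,*
$$
|R-1-hh'Q(H)|\le\big(\sqrt{\gamma\gamma'}-hh'\big)\|H\|^4,
\qquad
R_4\le\frac R2+\frac{\|H\|}{2}\sqrt{(1+\gamma)(1+\gamma')}.
$$

*Proof.* The function $f_\omega$ depends only on $\xi=U^\top w\in\mathbb R^2$. In polar coordinates $(r,\varphi)$ for $\xi$, the set $S_\omega$ is given by $|\varphi|<(\pi-\theta)/2$ modulo $\pi$. The average of $\cos2\varphi$ over this set is $h$. Under the Gaussian law reweighted by $f_\omega$, the vector $\xi$ is therefore centered, with
$$
\|\xi\|^2\sim\chi_2^2,\qquad\operatorname{Cov}(\xi)=\operatorname{diag}(1+h,\,1-h). \tag{16}
$$
As $f_\omega$ is even, its Hermite expansion has the form
$$
f_\omega=1+\tfrac h2(\xi_1^2-\xi_2^2)+f_{\ge4}.
$$
Here $f_{\ge4}$ contains only degrees at least four, and $\mathbb Ef_{\ge4}^2=\gamma-h^2$.

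Rotate $\xi$ and $\xi'$ so that their cross-covariance $H$ becomes $\operatorname{diag}(\rho_1,\rho_2)$. The normalized Hermite products of bidegree $(i,j)$ in $\xi$ and in $\xi'$ then have correlation $\rho_1^i\rho_2^j$, and different bidegrees are uncorrelated. Thus, if $f(\xi)$ and $f'(\xi')$ contain only degrees at least $k$,
$$
|\mathbb E[ff']|\le\|H\|^k\big(\mathbb Ef^2\,\mathbb Ef'^2\big)^{1/2}. \tag{17}
$$

In the original coordinates, $\operatorname{Cov}(\xi_i^2,\xi_j'^2)=2H_{ij}^2$, so the quadratic terms contribute $hh'Q(H)$ to $R$. The first claim follows from (17) with $k=4$, together with the Cauchy–Schwarz inequality
$$
hh'+\sqrt{(\gamma-h^2)(\gamma'-h'^2)}\le\sqrt{\gamma\gamma'}.
$$

For the second claim, let $\chi_\omega=f_\omega\cdot\operatorname{sign}(w^\top x)$. This is an odd function of $\xi$, with second moment $1+\gamma$. Since $2R_4=R+\mathbb E[\chi_\omega\chi_{\omega'}]$, the claim follows from (17) with $k=1$. ∎

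### 3.2 Large-$N$ asymptotics: fixed $d$

Here $\bar\alpha=\infty$ and $\Lambda_{\bar\alpha}=1$. Fix $\eta$. Implied constants in this subsection may depend on $d$ and $\eta$. By (13), both $\gamma$ and $\theta$ are $O(1/N)$ on $\Omega$. The Cauchy–Schwarz inequality then gives
$$
R_4^N\le R^N\le\big(1+\sqrt{\gamma\gamma'}\big)^N=O(1).
$$

Fix $\varepsilon>0$ and suppose $|x^\top x'|\le1-\varepsilon$. Then $(w^\top x,w^\top x')$ has a density bounded in terms of $\varepsilon$. If $w\notin S_\omega$, then $|w^\top x|\le|w^\top(x-y)|\le\theta\|w\|$. Hence
$$
\Pr(w\notin S_\omega,\ w\notin S_{\omega'})\le\Pr(\|w\|>N^{1/4})+O_\varepsilon(N^{-3/2})=o(1/N).
$$
Since $R-1=(1+\gamma)(1+\gamma')\operatorname{Cov}(\mathbf 1_{S_\omega^c},\mathbf 1_{S_{\omega'}^c})$, we get $R^N\le1+o(1)$, uniformly over such pairs. Also
$$
R_4^N\le(1+\gamma)^N(1+\gamma')^N\big(1-\angle(x,x')/\pi\big)^N\to0
$$
uniformly.

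Under $\nu\otimes\nu$, the points $x,x'$ are independent and uniform. The measure of the excluded set thus tends to zero with $\varepsilon$, independently of $N$. By (14), $\limsup\mathbb E\tilde Y^2\le1$ and $\mathbb E\sum_\sigma\tilde Y_\sigma^2\to0$.

In particular, $\mathbb E(\tilde Y-1)^2\le2\nu(\Omega^c)+o(1)$. Letting $\eta\to\infty$ and using (12) and (15) proves Proposition 1 for fixed $d$.

### 3.3 High-dimensional asymptotics: $d\to\infty$

Take $\eta=m^{-1/4}$, so that $\eta\to0$ and $\nu(\Omega^c)\to0$. Write $\bar b=b(\bar\alpha)$.

**Lemma 3.** *We have $\limsup\mathbb E\tilde Y^2\le(1-\bar b^2)^{-1}$ and $\mathbb E\sum_\sigma\tilde Y_\sigma^2\to0$.*

*Proof.* Under $\nu$, the frame $U$ is uniform and independent of $\theta$, by rotational invariance. So $H$ is independent of $(\theta,\theta')$, and is distributed as the $2\times2$ corner of a Haar orthogonal $d\times d$ matrix. For $d\ge5$, its density is [18, Proposition 7.3]
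$$
\frac{(d-2)(d-3)}{4\pi^2}\det(I_2-H^\top H)^{(d-5)/2},\qquad\|H\|<1 .
$$
The density of $X=\sqrt m\,H$ therefore converges pointwise to that of a $2\times2$ matrix $X_\infty$ with i.i.d. $\mathcal N(0,1)$ entries.

We next find a dominating function. Put $u=\|H\|^2$ and $\kappa(u)=(u+3u^2)/4$. By Lemma 2, (13) and $b<1/4$,
$$
\alpha(R-1)\le\alpha hh'(u-u^2)+\alpha\sqrt{\gamma\gamma'}\,u^2\le e^{4\eta}\kappa(u)\qquad\text{on }\Omega^2. \tag{18}
$$
The right side does not depend on $\alpha$. This is why the argument works at every ratio $N/d$.

On the other hand, the power series of the logarithm gives
$$
-\tfrac12\log(1-u)-\kappa(u)\ge u\Big(\frac14-\frac u2+\frac{u^2}6+\frac{u^3}8+\frac{u^4}{10}\Big).
$$
The polynomial in brackets is convex on $[0,1]$, and its tangent at $u=2/3$ is $\frac{23}{540}+\frac u{135}>\frac1{25}$. Since $u\ge\kappa(u)$, we obtain
$$
-\tfrac12\log(1-u)\ge\tfrac{26}{25}\,\kappa(u),\qquad0\le u<1. \tag{19}
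$$

Now use $R^N\le e^{N(R-1)}$, $\det(I_2-H^\top H)\le1-u$ and $\kappa(u)\ge u/4$. For all large $d$, (18) and (19) give
$$
R^N\det(I_2-H^\top H)^{(d-5)/2}
\le\exp\Big(\big[me^{4\eta}-\tfrac{26}{25}(d-5)\big]\kappa(u)\Big)
\le e^{-m\kappa(u)/50}\le e^{-\|X\|^2/200}.
$$
The last function is integrable in $X$. The same bound holds with $R_4$ in place of $R$.

Finally, fix $X$. By Lemma 2 and (13), uniformly over the angles allowed in $\Omega$,
$$
N(R-1)=\alpha hh'Q(X)+O(\|X\|^4/m)\to\bar b\,Q(X).
$$
In particular $R\to1$, so Lemma 2 gives $R_4\le\frac12+o(1)$ and $R_4^N\to0$. Dominated convergence in (14) proves the second claim, and also gives
$$
\limsup\mathbb E\tilde Y^2\le\mathbb Ee^{\bar bQ(X_\infty)}=\frac1{(1-\bar b)(1+\bar b)}. \qquad∎
$$

Lemma 3 and (15) give $\mathbb E[p_{\max}^2]=o(q)$. If $\bar\alpha\in\{0,\infty\}$, then $\bar b=0$. As $\mathbb E\tilde Y\to1$, we get $\tilde Y\to1$ in $L^2$, and hence $Y\to1$ in $L^1$. It remains to find the limit of $Y$ when $0<\bar\alpha<\infty$.

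### 3.4 Proportional regime

Write $\bar h=h(\vartheta(\bar\alpha))$, $\bar s=s(\bar\alpha)$ and $\tau=\cos\vartheta(\bar\alpha)$. Then $\tau,\bar h\in(0,1)$, with $\tau=\bar\alpha\bar h$ and $\tau\bar h=\bar b$. Define
$$
z_\pm=(1\pm\tau)(1\pm1/\bar h)=1+\bar\alpha\pm\sqrt{\bar\alpha}\,\big(\bar b^{1/2}+\bar b^{-1/2}\big).
$$
The first expression shows that $z_-<0$, and the second that $z_+>(1+\sqrt{\bar\alpha})^2$.

**Wishart matrices.** We use the following standard facts. Let $M_0=W_0W_0^\top/k$, where $W_0$ is an $N\times k$ matrix with i.i.d. $\mathcal N(0,1)$ entries and $N/k\to\bar\alpha$. Let $\Delta=[0,(1+\sqrt{\bar\alpha})^2]$.

**(W1)** In probability, $\|M_0\|\to(1+\sqrt{\bar\alpha})^2$, and for real $z\notin\Delta$,
$$
\frac1N\operatorname{tr}(z-M_0)^{-1}\to g(z)=\frac{z+\bar\alpha-1-\sqrt{(z-1-\bar\alpha)^2-4\bar\alpha}}{2\bar\alpha z}.
$$
The square root has the sign of $z-1-\bar\alpha$. See [19, Chapters 3 and 5].

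**(W2)** Let $\psi$ be real analytic on a neighbourhood of $\Delta$, and write
$$
\psi(1+\bar\alpha+2\sqrt{\bar\alpha}\cos\varphi)=\sum_{j\ge0}\hat\psi_j\cos j\varphi .
$$
Then, for suitable deterministic $a_N$, the variable $\operatorname{tr}\psi(M_0)-a_N$ converges in law to $\mathcal N\big(0,\frac12\sum_{j\ge1}j\hat\psi_j^2\big)$. This is [20, Theorem 1.1]. The variance is the contour integral of [21, Appendix A], expanded in a Fourier series.

At $z=z_\pm$, the square root in (W1) equals $\pm(1/\bar h-\tau)$. This gives
$$
\bar\alpha\,g(z_\pm)=\frac{\pm\tau}{1\pm\tau}. \tag{20}
$$

In (W2), take $k=d-2$ and $\psi(x)=-\frac12\log\big((z_+-x)(x-z_-)\big)$. At $x=1+\bar\alpha+2\sqrt{\bar\alpha}\cos\varphi$, we have
$$
(z_+-x)(x-z_-)=(\bar\alpha/\bar b)\,|1-\bar be^{2i\varphi}|^2.
$$
So $\hat\psi_{2j}=\bar b^j/j$ for $j\ge1$, and the odd coefficients vanish. The limiting variance is $\sum_{j\ge1}\bar b^{2j}/j=\bar s^2$.

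**The log-determinant statistic.** With these constants $a_N$, define a function of $W$ alone by
$$
M=\frac{WW^\top}{d-2},\qquad T=-\tfrac12\log\big|\det(z_+-M)\det(z_--M)\big|-a_N-\log(1-\tau^2).
$$
Let $\mathbb P_\omega$ be the law of $W$ reweighted by $\prod_if_\omega(w_i)$.

**Lemma 4.** *Under the original law, $T$ converges in law to $\mathcal N(0,\bar s^2)$. Under $\mathbb P_\omega$, along any sequence of pairs $\omega\in\Omega$, it converges in law to $\mathcal N(\bar s^2,\bar s^2)$.*

*Proof.* Let $U$ be the frame of $\omega$. For the original law, take any deterministic frame. Complete $U$ to an orthogonal matrix $(U,U_0)$, and put $V=WU$ and $W_0=WU_0$. Then
$$
M=M_0+VV^\top/(d-2).
$$

Under either law, $W_0$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $V$. By (16), the rows of $V$ are i.i.d. and centered, with uniformly bounded fourth moments and covariance $\operatorname{diag}(1+t,1-t)$. Under the original law $t=0$. Under $\mathbb P_\omega$ we have $t=h(\theta)\to\bar h$, by (13). Let $\bar t\in\{0,\bar h\}$ denote the limit of $t$.

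Let $A=(z_\pm-M_0)^{-1}$. By (W1), $\|A\|$ is bounded by a constant with probability tending to one. Given such an $A$, the matrix $V^\top AV$ has mean $(\operatorname{tr}A)\operatorname{diag}(1+t,1-t)$, and its entries have variance $O(\operatorname{tr}A^2)=O(N)$. The matrix determinant lemma, (W1) and (20) now give, in probability,
$$
\frac{\det(z_\pm-M)}{\det(z_\pm-M_0)}=\det\Big(I_2-\frac{V^\top AV}{d-2}\Big)
\to\big(1-\bar\alpha g(z_\pm)(1+\bar t)\big)\big(1-\bar\alpha g(z_\pm)(1-\bar t)\big)
=\frac{1-\tau^2\bar t^2}{(1\pm\tau)^2}.
$$
Therefore
$$
T=\operatorname{tr}\psi(M_0)-a_N-\log(1-\tau^2\bar t^2)+o_P(1).
$$
The shift $-\log(1-\tau^2\bar t^2)$ is $0$ when $\bar t=0$, and is $\bar s^2$ when $\bar t=\bar h$. The lemma follows from (W2). ∎

*End of the proof of Proposition 1.* Let $\zeta$ be bounded and continuous. Lemma 4 holds along every sequence in $\Omega$, so $\mathbb E_\omega\zeta(T)$ converges uniformly over $\Omega$. Hence
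$$
\mathbb E[\tilde Y\zeta(T)]=\int_\Omega\mathbb E_\omega\zeta(T)\,\nu(d\omega)\to\mathbb E\zeta(\bar sG+\bar s^2)=\mathbb E[\Lambda_{\bar\alpha}\zeta(\bar sG)].
$$
Also $\mathbb E\zeta(T)^2\to\mathbb E\zeta(\bar sG)^2$. By Lemma 3, $\limsup\mathbb E\tilde Y^2\le e^{\bar s^2}=\mathbb E\Lambda_{\bar\alpha}^2$. Expanding the square gives
$$
\limsup\mathbb E\big(\tilde Y-\zeta(T)\big)^2\le\mathbb E\big(\Lambda_{\bar\alpha}-\zeta(\bar sG)\big)^2.
$$

Take $\zeta(t)=\min(B,e^{t-\bar s^2/2})$. The right side tends to zero as $B\to\infty$. Since $T$ is tight, it follows that $\tilde Y-e^{T-\bar s^2/2}\to0$ in probability. By (12) and Lemma 4, $Y$ converges in law to $\Lambda_{\bar\alpha}$. ∎

## 4 Concluding remarks

We determined how many random hyperplanes separate $K$ Gaussian class centers in every dimension, together with the asymptotic error probability. One function, $J$, connects the logarithmic growth in high dimensions with the growth $K^{2/(d-1)}$ in fixed dimension. When $N$ and $d$ are comparable, the quality of the arrangement stays random in the limit, and it is governed by a spectral statistic of the Gram matrix of the normals.

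Two questions remain. Our proof gives no rate of convergence in Theorem 3, and hence no numerical value for the constant in Theorem 2. We have also not treated the noisy observation model of [1], where it would be natural to seek equally sharp results for $d$ of order $\log K$.
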